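# Distributed Hypothesis Testing over a Noisy Channel: A Layered Inner Bound and Cases of Exact Error-exponents Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer holding $\mathbf U$ uses a discrete memoryless channel to help a decision maker, who holds $\mathbf V$, choose between two i.i.d. laws of $(\mathbf U,\mathbf V)$. We derive a single-letter inner bound on the trade-off between the two error-exponents, valid for all finite sources and channels. It contains both inner bounds of Sreekumar and Gündüz, once two specified amendments are made to their statements. In two instances of their example, it strictly exceeds both bounds as printed for small type I exponents.

We prove matching converses in three settings, all with strictly positive channel probabilities. For strictly positive sources, we determine the entire trade-off when the observations are independent under both hypotheses. We also determine it for dependent, strictly positive sources when the channel has a dominant input pair and is weaker than the source in an explicit sense. Finally, for testing against dependence with a common part over a binary-input channel, the bound is exact under explicit conditions. This solves the two instances above on intervals of positive type I exponents.

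## I. Introduction

When the data for a statistical test are held at different places, the communication scheme and the test have to be designed together. We study this problem for two terminals joined by a noisy channel. An observer encodes its samples into channel inputs, and a decision maker tests the joint law using the channel outputs and its own samples. We ask how fast the two error probabilities can decay simultaneously.

### A. Background

For a noiseless rate-limited link, Ahlswede and Csiszár [2] found the Stein exponent of testing against independence. General lower bounds were successively improved in [3], [4], [5]. Exact Stein exponents are also known for testing against conditional independence [6] and for testing against dependence (TAD); see Wu and Watanabe [7] and the concurrent work cited there. The trade-off between two positive exponents was studied by Han and Kobayashi [8], and under optimal detection by Weinberger and Kochman [9].

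For noisy channels, the Stein regime was treated in [10], [11]. Weinberger, Kochman and Wigger [12] gave an inner bound on the trade-off using two specially protected messages. Sreekumar and Gündüz [1] gave two inner bounds, one from a separation-based scheme (SHTCC) and one from a joint scheme (JHTCC) built on hybrid coding [13]. They left the question of tightness open. Early arXiv versions of [1] solve the case in which the decision maker has no observations of its own.

### B. Contributions

(i) Theorem 1 is a new inner bound for arbitrary sources and channels. Its decision maker does not first decode a codeword, but compares explanations of its data in pairs. The bound contains Theorems 1 and 2 of [1], with the two amendments in Remark 1 (Proposition 1).

(ii) Theorem 2 shows that the bound gives the entire trade-off, in closed form, for two classes of strictly positive sources and channels. The first consists of independent observations with any such channel. The second consists of dependent observations with a sufficiently weak channel that has a dominant input pair.

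(iii) Theorem 3 gives explicit conditions under which the bound is exact for TAD with a common part over a strictly positive binary-input channel, which need not be symmetric. For the two instances plotted in [1, Fig. 2], this yields the optimal trade-off on intervals (Corollary 1). Both printed bounds of [1] are strictly suboptimal in these instances for small type I exponents (Proposition 2).

Several ingredients come from earlier work. Type-dependent quantization and hybrid coding follow [8], [13], [1]. For noiseless links, [9] and [5] already charge each hypothesis for the rarity of the competing codeword, and [9] uses layered ensembles. Our codebook lemma combines packing and covering arguments of the kind in [14], [21]. The sorted codewords in Theorem 2 are like those of Ling and Scarlett [15]. The exponent in Theorem 3 is akin to Forney's list-decoding exponent [16]. Its converse uses Welch's moment inequality [17], in the spirit of distance-distribution converses such as [18].

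We make no term-by-term comparison with [12]. That bound cannot exceed ours wherever ours is shown to be optimal.

### C. Organization

Section II sets up the problem, Section III states the results, and Section IV proves them. Section V concludes. The appendices contain the comparison with [1] and the codebook construction.

## II. Preliminaries

### A. Notation

Alphabets are finite and logarithms are natural. We write $\bar\lambda=1-\lambda$ and $[t]^+=\max\{t,0\}$. Binary entropy is $h_b$ and Hamming distance is $d_H$. A probability mass function (PMF) is *positive* if it has full support. The relation $a_n\,\dot\le\,b_n$ means $a_n\le e^{o(n)}b_n$, uniformly over the types and sequences involved. We use the standard estimates for type classes [14, Ch. 2].

Let $C_\lambda(P,Q)=-\log\sum_zP(z)^{\bar\lambda}Q(z)^\lambda$. With $T_\lambda\propto P^{\bar\lambda}Q^\lambda$, we have

$$\bar\lambda D(T\|P)+\lambda D(T\|Q)=C_\lambda(P,Q)+D(T\|T_\lambda).\tag{1}$$

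We also use

$$D(T_{AB}\|P_AP_B)\ge D(T_A\|P_A)+D(T_B\|P_B).\tag{2}$$

For a function $c$ on $[0,1]$, put

$$\mathsf H[c](\kappa_\alpha)=\sup_{0<\lambda<1}\frac{c(\lambda)-\bar\lambda\kappa_\alpha}{\lambda}.$$

If $c(\lambda)=C_\lambda(P,Q)$ with $P,Q$ positive, this is Hoeffding's exponent [19]:

$$\mathsf H[c](\kappa_\alpha)=\min\{D(T\|Q):D(T\|P)\le\kappa_\alpha\}.\tag{3}$$

### B. Problem Formulation

The pair $(\mathbf U,\mathbf V)$ has law $P_{UV}^{\otimes n}$ under $H_0$ and $Q_{UV}^{\otimes n}$ under $H_1$. A stochastic encoder maps $\mathbf U$ to $\mathbf X\in\mathcal X^n$. On input $\mathbf x$, the channel output $\mathbf Y$ has law $\Gamma_{\mathbf x}=\prod_i\Gamma_{x_i}$, where $\Gamma_x=P_{Y|X}(\cdot|x)$. The decision is a function of $\mathbf Z=(\mathbf V,\mathbf Y)$. Its error probabilities under $H_0$ and $H_1$ are $\alpha_n$ and $\beta_n$.

**Definition 1 (Trade-off).** A pair $(\kappa_\alpha,\kappa_\beta)$ is achievable if some sequence of codes has $\alpha_n\,\dot\le\,e^{-n\kappa_\alpha}$ and $\beta_n\,\dot\le\,e^{-n\kappa_\beta}$. For $\kappa_\alpha>0$, let $\kappa(\kappa_\alpha)$ be the supremum of such $\kappa_\beta$.

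The achievable set is closed, by a diagonal argument, so this agrees with the definition in [1].

## III. Main Results

### A. Inner Bound via Layered Hybrid Coding

Choose an integer $L\ge1$, finite sets $\mathcal S,\mathcal W$, and a positive time-sharing PMF $P_S$. Write $W=(W_1,\dots,W_L)$, $W^l=(W_1,\dots,W_l)$ and $Z=(V,Y)$.

A *mode* is a triple $\mathsf m=(\pi,\varphi,r)$ consisting of:

- a PMF $\pi$ of $(S,U,W)$ with $\pi_S=P_S$;
- a kernel $\varphi(x|s,u,w)$, which induces $\Gamma^\varphi(y|s,u,w)=\sum_x\varphi(x|s,u,w)\Gamma_x(y)$;
- cumulative rates $0=r_0\le r_1\le\dots\le r_L$ with $r_l\ge I_\pi(U;W^l|S)$.

Call a kernel $\tau$ from $\mathcal S$ to $\mathcal U$ *ordinary* if $D(\tau\|P_U|P_S)\le\kappa_\alpha$. A *strategy* is a pair of compact sets of modes $\mathcal M_0\subseteq\mathcal M_1$. Every $\tau$ must equal $\pi_{U|S}$ for some mode in $\mathcal M_1$, and every ordinary $\tau$ must do so for some mode in $\mathcal M_0$.

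A *confusion of depth* $k\in\{0,\dots,L\}$ consists of modes $\mathsf m\in\mathcal M_0$ and $\mathsf m'\in\mathcal M_1$, and a PMF $\Pi$ of $(S,U,W,U',W',Z)$, such that:

- $\Pi_{SUW}=\pi$ and $\Pi_{SU'W'}=\pi'$;
- if $k\ge1$, then $\mathsf m=\mathsf m'$ and $W^k=W'^k$ almost surely;
- if $k=0$, then $I(W_1;W_1'|S)\le\max\{r_1,r_1'\}$.

Its two costs $\Delta_0,\Delta_1$ are defined by

$$
\begin{aligned}
\delta_0&=D\big(\Pi_{SUWZ}\,\|\,\Pi_SP_{UV}\Pi_{W|SU}\Gamma^{\varphi}\big),\\
\delta_1&=D\big(\Pi_{SU'W'Z}\,\|\,\Pi_SQ_{UV}\Pi_{W'|SU'}\Gamma^{\varphi'}\big),\\
\Delta_0&=\delta_0+\max_{k\le l\le L}\big\{I(W'^l;W,Z|S,W^k)-(r'_l-r'_k)\big\},\\
\Delta_1&=\delta_1+\max_{k\le l\le L}\big\{I(W^l;W',Z|S,W^k)-(r_l-r_k)\big\}.
\end{aligned}\tag{4}
$$

Mutual informations are taken under $\Pi$. The terms with $l=k$ are zero.

**Theorem 1 (Inner bound).** For all finite sources and channels and every $\kappa_\alpha>0$,

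$$\kappa(\kappa_\alpha)\ge\kappa^\star(\kappa_\alpha):=\sup\ \inf\{\Delta_1:\ \Delta_0<\kappa_\alpha\}.$$

The supremum is over $L,\mathcal S,\mathcal W,P_S$ and strategies. The infimum is over the confusions of the strategy.

A confusion describes two explanations of the same data, one under each hypothesis, whose codewords share $k$ layers. Under $H_i$, the term $\delta_i$ pays for the atypicality of the true explanation. The rest of $\Delta_i$ pays for the presence of the competing codeword.

Let $\kappa_{\rm s}^\star$ be the SHTCC bound [1, Theorem 1]. Let $\kappa_{\rm h}^\star$ and $\kappa_{\rm u}^\star$ be the hybrid and uncoded parts of the JHTCC bound [1, Theorem 2]. Appendix A recalls them.

**Proposition 1 (Earlier bounds).** With the amendments of Remark 1, $\kappa^\star\ge\max\{\kappa_{\rm s}^\star,\kappa_{\rm h}^\star,\kappa_{\rm u}^\star\}$.

**Remark 1 (Two amendments).**

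(a) In [1], $E_{\rm sp}$ is an average over $s$ of Legendre transforms. This is infinite for every threshold $\theta\ne0$ once $P_{X|S}(s|s)=1$ for one $s$ with $P_S(s)>0$. We use the Legendre transform of the averaged log-moment generating function, which is the exponent of the threshold test employed there.

(b) The sets $\mathcal T_3$ and $\mathcal T_2'$ of [1] take the encoder's marginal and the decision maker's marginal from one member of a divergence ball. The error events behind them, $\mathcal E_c$ and $\mathcal E_b'$, allow two members, because a wrong codeword may belong to another source type. We allow two members. We write the entropy constraint in its mutual-information form, which is equivalent in the printed version.

We do not claim Proposition 1 for the unamended formulas. The strict comparison in Section III-D is with the formulas as printed.

### B. The Entire Trade-off for Two Classes

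In this subsection $P_{UV}$, $Q_{UV}$ and all $\Gamma_x$ are positive. Let $\sigma_\lambda\propto P_V^{\bar\lambda}Q_V^\lambda$. Let $\tau_{0,\lambda}$ and $\tau_{1,\lambda}$ be the $U$-marginals of $\sigma_\lambda P_{U|V}$ and $\sigma_\lambda Q_{U|V}$. Put

$$c_V(\lambda)=C_\lambda(P_V,Q_V),\qquad c_U(\lambda)=C_\lambda(\tau_{0,\lambda},\tau_{1,\lambda}),\qquad c_\Gamma(\lambda)=\max_{x_0,x_1}C_\lambda(\Gamma_{x_0},\Gamma_{x_1}).$$

An input pair is *dominant* if it attains this maximum for every $\lambda$. Binary-input output-symmetric channels and $q$-ary symmetric channels have such a pair.

**Theorem 2 (Entire trade-off).** For positive sources and channels,

$$\kappa^\star\ge\mathsf H\big[c_V+\min\{c_U,c_\Gamma\}\big].\tag{5}$$

Moreover, the following hold at every $\kappa_\alpha>0$.

(i) If $P_{UV}=P_UP_V$ and $Q_{UV}=Q_UQ_V$, then

$$\kappa=\kappa^\star=\min\big\{\mathsf H[c_V+c_U],\ \mathsf H[c_V+c_\Gamma]\big\}.$$

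(ii) If the channel has a dominant pair and $c_\Gamma\le c_U$ on $[0,1]$, then $\kappa=\kappa^\star=\mathsf H[c_V+c_\Gamma]$.

**Remark 2 (Weak channels).** Let $\epsilon=\max_{x,x',y}|\log(\Gamma_x(y)/\Gamma_{x'}(y))|$. The second derivative of $-C_\lambda$ is a variance of the log-likelihood ratio, so $c_\Gamma(\lambda)\le\lambda\bar\lambda\epsilon^2/2$. By (1) and Pinsker's inequality, $c_U(\lambda)\ge\lambda\bar\lambda\|\tau_{0,\lambda}-\tau_{1,\lambda}\|_1^2/2$. Hence $c_\Gamma\le c_U$ whenever $\epsilon\le\min_\lambda\|\tau_{0,\lambda}-\tau_{1,\lambda}\|_1$.

### C. Exact Points for Testing Against Dependence

Let $\mathcal X=\{0,1\}$, with $\Gamma_0\ne\Gamma_1$ positive. Put $c_x(\mu)=C_\mu(\Gamma_{1-x},\Gamma_x)$ and $c=(c_0+c_1)/2$. The function $c$ is strictly concave and symmetric about $1/2$. Define

$$
\begin{gathered}
a(\mu)=c(\mu)-\mu c'(\mu),\qquad b(\mu)=a(\mu)+c'(\mu),\\
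B(\mu)=\min_x\Big\{c_x\big(\tfrac{1+\mu}2\big)-\tfrac12c_x(\mu)\Big\},\qquad
\psi(\mu)=\log\frac2{1+e^{-c(\mu)}}.
\end{gathered}
$$

By concavity, $a$ is strictly increasing and $B$ is non-increasing. For $0<\lambda<1/2$, set

$$K_\lambda=\psi(\lambda)-\lambda\psi'(\lambda),\qquad E_\lambda=\psi'(\lambda),$$

and let $\hat\lambda\in(\lambda,1/2)$ solve $c'(\hat\lambda)=2E_\lambda$. Consider three conditions.

- **(C1)** $1/c'$ is convex on $[0,1/2)$.
- **(C2)** $c(\lambda)\,(e^{c(\lambda)}-1)\log\coth(c(\lambda)/2)<2a(\lambda)$.
- **(C3)** Some $\nu\in(0,1)$ satisfies $a(\nu)\le B(\hat\lambda)$ and $K_\lambda/E_\lambda\le a(\nu)/b(\nu)$.

**Theorem 3 (TAD).** Let $P_{UV}=Q_UQ_V$, and let the channel and $\lambda$ be as above.

(i) Suppose that $G=g(U)=\tilde g(V)$ almost surely under $Q_{UV}$, for some functions $g,\tilde g$, and that $K_\lambda\le-\log\sum_zQ_G(z)^2$. Then $\kappa^\star(K_\lambda)\ge E_\lambda$.

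(ii) If (C1)–(C3) hold, then $\kappa(K_\lambda)\le E_\lambda$ for every $Q_{UV}$.

When both parts apply, $\kappa(K_\lambda)=\kappa^\star(K_\lambda)=E_\lambda$.

**Remark 3 (Scope of the conditions).** Fix $\lambda\in(0,0.3]$. Then (C1)–(C3) hold for every binary-input channel with sufficiently small $\epsilon>0$. Indeed, $|c_x'''|\le2\epsilon|c_x''|$. Hence $c_x(\mu)=v\mu\bar\mu+O(\epsilon v)$, together with three derivatives, where $v=|c''(1/2)|/2=O(\epsilon^2)$. This gives $2(c'')^2\ge c'c'''$, which is (C1). The sides of (C2) are $O(v^2\log(1/v))$ and $(2\lambda^2+o(1))v$. With $\nu=1/3$, (C3) follows from $1/9<\bar\lambda^2/4$ and $\lambda^2/(1-2\lambda)<1/4$.

### D. Comparison of Inner Bounds

**Example 1** ([1, Example 1] with $q=0$). The variables $U,V$ are uniform bits. They are independent under $H_0$, and $V=1-U$ under $H_1$. The channel is binary symmetric with crossover probability $p\in(0,1/2)$. Thus $c(\mu)=-\log(p^\mu\bar p^{\,\bar\mu}+p^{\bar\mu}\bar p^{\,\mu})$.

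**Corollary 1.** In Example 1,

$$\kappa(\kappa_\alpha)=\kappa^\star(\kappa_\alpha)=\max_{0<\lambda\le1}\frac{\psi(\lambda)-\kappa_\alpha}{\lambda}$$

for $\kappa_\alpha\in[0.0027,\,0.0246]$ if $p=0.25$, and for $\kappa_\alpha\in[10^{-7},\,0.0083]$ if $p=0.35$.

**Proposition 2.** In Example 1, let $\vartheta=1-2p$. For every $\kappa_\alpha>0$, the bounds of [1] as printed satisfy

$$\max\{\kappa_{\rm s}^\star,\kappa_{\rm h}^\star,\kappa_{\rm u}^\star\}\le\frac{0.55\,\vartheta^2}{1-\vartheta^2}.\tag{6}$$

The table gives rounded values. The columns $\kappa_{\rm u}^\star$ and $E_{\rm ex}(0)$ are the two curves plotted in [1]; the latter is an upper bound on $\kappa_{\rm s}^\star$.

| $p$ | $\lambda$ | $\kappa_\alpha$ | optimum $\kappa(\kappa_\alpha)$ | $\kappa_{\rm u}^\star$ | $E_{\rm ex}(0)$ | bound (6) |
|---|---|---|---|---|---|---|
| 0.25 | 0.10 | 0.00268 | **0.2213** | 0.1063 | 0.0719 | 0.1833 |
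| 0.25 | 0.15 | 0.00607 | **0.1942** | 0.0895 | 0.0719 | 0.1833 |
| 0.25 | 0.30 | 0.02465 | **0.1117** | 0.0470 | 0.0719 | 0.1833 |
| 0.35 | 0.10 | 0.00092 | **0.0745** | 0.0348 | 0.0236 | 0.0544 |
| 0.35 | 0.20 | 0.00370 | **0.0560** | 0.0243 | 0.0236 | 0.0544 |
| 0.35 | 0.30 | 0.00835 | **0.0374** | 0.0156 | 0.0236 | 0.0544 |

As $\lambda$ decreases to zero, $K_\lambda$ decreases to zero and $E_\lambda$ increases. Hence $\kappa^\star$ strictly exceeds all three earlier bounds for $0<\kappa_\alpha\le0.006$ when $p=0.25$, and for $0<\kappa_\alpha\le0.0036$ when $p=0.35$. The limit of $E_\lambda$ is $\vartheta\operatorname{artanh}\vartheta$, which is more than $1.8$ times the right side of (6) for $p$ close to $1/2$.

## IV. Proofs

### A. Proof of Theorem 1

Fix a strategy and a finite $\kappa_\beta$ such that no confusion has both $\Delta_0<\kappa_\alpha$ and $\Delta_1<\kappa_\beta$. Fix $\varepsilon>0$, and let $\eta>0$ be small.

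**Codebook.** Fix $\mathbf s$ with type within $O(1/n)$ of $P_S$. The *class* of $\mathbf u$ is its conditional type $\tau$ given $\mathbf s$. For each class choose a mode with $\pi_{U|S}=\tau$, taken from $\mathcal M_0$ if $\tau$ is ordinary. Round $\pi$, with error $O(1/n)$, to a joint type $\hat\pi$ with $\hat\pi_{SU}=P_{\mathbf s}\tau$.

Each class has a rooted tree of depth $L$, in which a node at depth $l-1$ has $\lceil e^{n(r_l-r_{l-1}+\eta)}\rceil$ children. Depth $l$ therefore contains $N_l=e^{n(r_l+l\eta)+o(n)}$ nodes. Every non-root node carries a label in $\mathcal W^n$, and $\mathbf w(j)$ lists the labels on the path to node $j$.

A depth-$l$ node $j$ in the tree of the class of $\mathbf u$ *matches* $\mathbf u$ if $(\mathbf s,\mathbf u,\mathbf w(j))$ has type $\hat\pi_{SUW^l}$. Two nodes *split at* $k$ if their last common ancestor has depth $k$. Nodes in different trees split at $0$.

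**Lemma 1.** For large $n$, one can choose the labels, and delete some depth-one nodes with their descendants, so that the following hold. Here $N_L$ is the number of leaves before deletion.

(a) Every $\mathbf u$ is matched by at least $N_Le^{-nI_{\hat\pi}(U;W|S)-o(n)}$ leaves.

(b) The labels of any two distinct depth-one nodes have empirical information $I(W_1;W_1'|S)\le\max\{r_1,r_1'\}+3\eta$.

(c) Fix two trees, possibly equal, integers $k<l$, and a type $\Pi_{SWW'^l}$. Consider pairs consisting of a leaf of the first tree and a depth-$l$ node of the second. The number of pairs that split at $k$ and have this type is

$$\dot\le\ N_L\exp\{n[r_l'-r_k'+L\eta-I(W'^l;W|S,W^k)]\}.$$

The proof is in Appendix B.

**Encoder.** The observer picks a matching leaf $J$ uniformly at random and sends $\mathbf X\sim\varphi^{\otimes n}(\cdot|\mathbf s,\mathbf u,\mathbf w(J))$.

**Decision function.** A *candidate* is a pair $(\mathbf u,j)$ in which the leaf $j$ matches $\mathbf u$. It is ordinary if its class is. Given $\mathbf z$, an ordinary candidate $(\mathbf u,j)$ and any candidate $(\mathbf u',j')$ determine two modes, a splitting depth $k$, and a joint type $\Pi$. They therefore determine costs through (4).

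The decision maker accepts $H_0$ if and only if some ordinary candidate has $\Delta_1\ge\kappa_\beta-\varepsilon$ against every candidate.

**Analysis.** For all sufficiently small $\eta$ and then all large $n$, every such pair satisfies

$$\Delta_0\ge\kappa_\alpha-\varepsilon\quad\text{or}\quad\Delta_1\ge\kappa_\beta-\varepsilon.\tag{7}$$

Otherwise take violations with $\eta\to0$ and $n\to\infty$. Pass to a subsequence along which $k$ is constant and $(\mathsf m,\mathsf m',\Pi)$ converges. By compactness and Lemma 1(b), the limit is a confusion. Now

$$\delta_0=-H(U|S)-H(Z|S,U,W)-\mathbb E\log[P_{UV}(U,V)\Gamma^\varphi(Y|S,U,W)]\tag{8}$$

is lower semicontinuous in $(\Pi,\varphi)$, and the same holds for $\delta_1$. The other terms of (4) are continuous. The limit thus has $\Delta_0\le\kappa_\alpha-\varepsilon$ and $\Delta_1\le\kappa_\beta-\varepsilon$, a contradiction.

Next fix two classes, $k$ and $\Pi$. Let $\mathcal F$ be the event that $(\mathbf s,\mathbf U,\mathbf w(J),\mathbf Z)$ has type $\Pi_{SUWZ}$. Given $(j,\mathbf z)$, at most $e^{nH(U|S,W,Z)}$ source sequences are compatible with $\mathcal F$. By Lemma 1(a), each selects $j$ with probability $\dot\le\,N_L^{-1}e^{nI(U;W|S)}$. Using (8), we get under $H_0$

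$$\Pr(\mathcal F,J=j,\mathbf Z=\mathbf z)\ \dot\le\ N_L^{-1}e^{-n[\delta_0+H(Z|S,W)]}.\tag{9}$$

Let $\mathcal E$ be the event that the true candidate $(\mathbf U,J)$ and some second candidate produce the fixed classes, $k$ and $\Pi$. Summing (9) over $j$ and $\mathbf z$ gives $\Pr(\mathcal E)\,\dot\le\,e^{-n\delta_0}$.

For $l>k$, the depth-$l$ ancestor of the second leaf forms with $J$ a pair counted in Lemma 1(c). Each such pair is compatible with at most $e^{nH(Z|S,W,W'^l)}$ sequences $\mathbf z$. Hence

$$\Pr(\mathcal E)\ \dot\le\ \exp\{-n[\delta_0+I(W'^l;W|S,W^k)+I(W'^l;Z|S,W)-(r_l'-r_k')-L\eta]\}.$$

The two informations add up to $I(W'^l;W,Z|S,W^k)$. Choosing the best $l$ gives

$$\Pr(\mathcal E)\ \dot\le\ e^{-n(\Delta_0-L\eta)}.\tag{10}$$

Under $H_1$, with the true candidate in the primed position, the same argument gives (10) with $\Delta_1$.

**Type I error probability.** The true class fails to be ordinary with probability $\dot\le\,e^{-n\kappa_\alpha}$. If it is ordinary and $H_0$ is rejected, the true candidate has $\Delta_1<\kappa_\beta-\varepsilon$ against some candidate. By (7), that pair has $\Delta_0\ge\kappa_\alpha-\varepsilon$. There are polynomially many classes and types, so (10) yields $\alpha_n\,\dot\le\,e^{-n(\kappa_\alpha-\varepsilon-L\eta)}$.

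**Type II error probability.** If $H_0$ is accepted, some ordinary candidate has $\Delta_1\ge\kappa_\beta-\varepsilon$ against the true one. Hence $\beta_n\,\dot\le\,e^{-n(\kappa_\beta-\varepsilon-L\eta)}$. Letting $\eta$ and $\varepsilon$ tend to zero finishes the proof. ∎

### B. Proof of Theorem 2

The converses use the following result.

**Lemma 2** ([20, Theorem 5]). Let $P,Q$ be positive PMFs, $C(\mu)=C_\mu(P,Q)$, and $0<\mu<1$. Every set $\mathcal A$ satisfies at least one of

$$P(\mathcal A^c)\ge\tfrac14e^{-C(\mu)+\mu C'(\mu)-\sqrt{2|C''(\mu)|}},\qquad Q(\mathcal A)\ge\tfrac14e^{-C(\mu)-\bar\mu C'(\mu)-\sqrt{2|C''(\mu)|}}.$$

Suppose $P,Q$ are products of $O(n)$ factors from a fixed finite family, and the numbers of factor pairs of each kind, divided by $n$, converge. Then $C/n$ and its derivative converge to a function $f$ and to $f'$, and $C''=O(n)$. Any exponent pair with $\kappa_\alpha>0$ then satisfies

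$$\kappa_\beta\le\mathsf H[f](\kappa_\alpha).\tag{11}$$

Indeed, $\kappa_\beta\le f(\mu)+\bar\mu f'(\mu)$ whenever $f(\mu)-\mu f'(\mu)<\kappa_\alpha$. Increase $\mu$ until the latter inequality becomes an equality or $\mu$ reaches $1$.

**Strategy.** Fix $\mu\in(0,1)$ and a pair $(x_0,x_1)$ attaining $c^*:=c_\Gamma(\mu)$. Fix a continuous function $t$ from PMFs on $\mathcal U$ to $[0,c^*]$. Take $L=1$, $W$ constant, $r_1=0$, and $S$ uniform on $\{1,\dots,N\}$.

A mode consists of any $\pi_{U|S}$ and an integer $m\in[0,N]$ with $|c^*m/N-t(\pi_U)|\le c^*/N$. It sends $x_1$ if $S\le m$ and $x_0$ otherwise. Let $\mathcal M_0=\mathcal M_1$ be this compact set.

In a confusion put $\tau=\Pi_U$ and $\tau'=\Pi_{U'}$. Let $e_0,e_1$ be the conditional divergences of $\Pi_{Y|S}$ from the output laws of the two modes. By (2),

$$\Delta_0\ge D(\Pi_{UV}\|P_{UV})+e_0,\qquad\Delta_1\ge D(\Pi_{U'V}\|Q_{UV})+e_1.\tag{12}$$

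Applying (1) to each $s$ with $m<s\le m'$ gives

$$\bar\mu e_0+\mu e_1\ge t(\tau')-t(\tau)-2c^*/N.\tag{13}$$

**Proof of (5).** By (1), the chain rule and data processing,

$$
\begin{aligned}
&\bar\mu D(\Pi_{UV}\|P_{UV})+\mu D(\Pi_{U'V}\|Q_{UV})\\
&\quad=c_V(\mu)+\bar\mu D(\Pi_{UV}\|\sigma_\mu P_{U|V})+\mu D(\Pi_{U'V}\|\sigma_\mu Q_{U|V})\\
&\quad\ge c_V(\mu)+\bar\mu D(\tau\|\tau_{0,\mu})+\mu D(\tau'\|\tau_{1,\mu}).
\end{aligned}
$$

Choose $t(\tau)=\min\{c^*,\bar\mu D(\tau\|\tau_{0,\mu})\}$. By (1), $t(\tau')+\mu D(\tau'\|\tau_{1,\mu})\ge\min\{c^*,c_U(\mu)\}$. Together with (12) and (13), this gives

$$\bar\mu\Delta_0+\mu\Delta_1\ge c_V(\mu)+\min\{c^*,c_U(\mu)\}-2c^*/N.$$

Let $N\to\infty$ and optimize over $\mu$. This proves (5), and hence achievability in (ii).

**Achievability in (i).** Here $c_U(\lambda)=C_\lambda(P_U,Q_U)$. Let $\kappa_\beta$ be below the stated minimum. There are $\lambda,\mu\in(0,1)$, possibly different, with

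$$\bar\lambda\kappa_\alpha+\lambda\kappa_\beta\le c_V(\lambda)+c_U(\lambda),\qquad\bar\mu\kappa_\alpha+\mu\kappa_\beta\le c_V(\mu)+c^*.$$

Write $D_P=D(\cdot\|P_U)$ and $D_Q=D(\cdot\|Q_U)$, and choose

$$t=\min\{c^*,\bar\mu D_P\}\ \text{ if }\lambda\ge\mu,\qquad t=[c^*-\mu D_Q]^+\ \text{ if }\lambda<\mu.$$

For a confusion put $A_0=\kappa_\alpha-D(\Pi_V\|P_V)$ and $A_1=\kappa_\beta-D(\Pi_V\|Q_V)$. By (1), for every PMF $\tilde\tau$,

$$\bar\mu A_0+\mu A_1\le c^*,\qquad\bar\lambda\big(A_0-D_P(\tilde\tau)\big)+\lambda\big(A_1-D_Q(\tilde\tau)\big)\le0.\tag{14}$$

Suppose $\Delta_0<\kappa_\alpha$ and $\Delta_1<\kappa_\beta$. By (2) and (12), $D_P(\tau)<A_0$ and $D_Q(\tau')<A_1$. We claim that

$$t(\tau')-t(\tau)\ge\bar\mu\big(A_0-D_P(\tau)\big)+\mu\big(A_1-D_Q(\tau')\big).\tag{15}$$

If $\lambda\ge\mu$, apply (14) with $\tilde\tau=\tau'$. It shows that both $c^*$ and $\bar\mu D_P(\tau')$ are at least $\bar\mu A_0+\mu(A_1-D_Q(\tau'))$. Since $t(\tau)\le\bar\mu D_P(\tau)$, (15) follows.

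If $\lambda<\mu$, apply (14) with $\tilde\tau=\tau$. It shows that both $0$ and $c^*-\mu D_Q(\tau)$ are at most $c^*-\mu A_1-\bar\mu(A_0-D_P(\tau))$. Since $t(\tau')\ge c^*-\mu D_Q(\tau')$, (15) follows again.

Now (2), (12), (13) and (15) give $\bar\mu\Delta_0+\mu\Delta_1\ge\bar\mu\kappa_\alpha+\mu\kappa_\beta-2c^*/N$. Thus every confusion with $\Delta_0<\kappa_\alpha$ has $\Delta_1\ge\kappa_\beta-2c^*/(\mu N)$. Let $N\to\infty$.

**Converse in (i).** A centralized tester can simulate the whole system, so $\kappa\le\mathsf H[c_V+c_U]$.

Under both hypotheses $\mathbf X$ is independent of $\mathbf V$, so each error probability is an average over fixed inputs. There are therefore $\mathbf x_0,\mathbf x_1$ for which the decision function tests $P_V^{\otimes n}\Gamma_{\mathbf x_0}$ against $Q_V^{\otimes n}\Gamma_{\mathbf x_1}$ with errors at most $\alpha_n,\beta_n$. Along a subsequence their joint type converges. Then (11) applies with $f\le c_V+c_\Gamma$.

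**Converse in (ii).** Fix $\sigma$ with $D(\sigma\|P_V)<\kappa_\alpha$, and take type classes $\mathcal T_n\subseteq\mathcal V^n$ whose types tend to $\sigma$. Within $\mathcal T_n$, $\mathbf V$ is uniform under both hypotheses. By Markov's inequality, some $\mathbf v\in\mathcal T_n$ has conditional error probabilities at most $3\alpha_n/P_V^{\otimes n}(\mathcal T_n)$ and $3\beta_n/Q_V^{\otimes n}(\mathcal T_n)$.

These conditional errors are again averages over inputs. Choosing the best two inputs and applying (11) gives

$$\kappa_\beta-D(\sigma\|Q_V)\le\mathsf H[c_\Gamma]\big(\kappa_\alpha-D(\sigma\|P_V)\big).$$

Let $(x_0,x_1)$ be dominant. By (3), $\kappa_\beta\le D(\sigma\|Q_V)+D(T\|\Gamma_{x_1})$ whenever $D(\sigma\|P_V)+D(T\|\Gamma_{x_0})<\kappa_\alpha$. By (2), (3) and continuity, the infimum of this bound is $\mathsf H[c_V+c_\Gamma](\kappa_\alpha)$. ∎

### C. Proof of Theorem 3

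Write $K=K_\lambda$. We have $\psi(\lambda)=\min_d\{\log2-h_b(d)+d\,c(\lambda)\}$, with minimizer $d_\lambda=1/(1+e^{c(\lambda)})$. Putting $\phi_\lambda=\log2-h_b(d_\lambda)$, we get

$$E_\lambda=d_\lambda c'(\lambda),\qquad K=\phi_\lambda+d_\lambda a(\lambda).\tag{16}$$

For a joint law $\Pi$ of $(S,X,X',Y)$, define

$$
\begin{aligned}
J_0&=D(\Pi_{Y|SX}\|\Gamma_X|\Pi_{SX})+I(X';X,Y|S)\\
&=I(X;X'|S)+D(\Pi_{Y|SXX'}\|\Gamma_X|\Pi_{SXX'}).
\end{aligned}\tag{17}
$$

Define $J_1$ by exchanging $X$ and $X'$.

**Achievability.** Take $S$ constant, $L=1$ and $W=(X,\tilde G)$. For a source PMF $\tau$, let $\tilde G$ equal $g(U)$ with probability $\min\{1,K/H_\tau(G)\}$, and an erasure otherwise. The channel input $X$ is uniform and independent of $(U,\tilde G)$. Set

$$r_1=I(U;\tilde G)=\min\{K,H_\tau(G)\}.$$

Let $\mathcal M_0=\mathcal M_1$ consist of these modes. In a confusion with $\Delta_1<\infty$, we have $g(U')=\tilde g(V)$ almost surely. Hence $I(\tilde G';V)\ge r_1'$.

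At depth one, $\tilde G=\tilde G'$ and $\tilde g(V)$ has law $\tau_G$. Therefore

$$\Delta_0\ge D(\tau\|Q_U)+D(\Pi_V\|Q_V)+I(\tilde G;V)\ge2D(\tau_G\|Q_G)+\min\{K,H_\tau(G)\}\ge K.$$

The last step uses $2D(\tau_G\|Q_G)+H_\tau(G)\ge-\log\sum_zQ_G(z)^2$. These confusions do not enter the infimum.

At depth zero, the independence of $X'$ and $\tilde G'$ gives $I(W';W,Z)\ge I(X';X,Y)+r_1'$. Hence $\Delta_0\ge J_0$. Also $\Delta_1\ge J_1-K$, since $r_1\le K$.

Let $d=\Pr(X\ne X')$. Both inputs are uniform, so (1) and (17) give

$$\bar\lambda J_0+\lambda J_1\ge\log2-h_b(d)+d\,c(\lambda)\ge\psi(\lambda).$$

Thus $\Delta_0<K$ implies $\Delta_1\ge(\psi(\lambda)-K)/\lambda=E_\lambda$.

**Converse.** Suppose that $(K,E)$ is achievable with $E>E_\lambda$.

*Step 1: reduction to an input distribution.* Let $\mathcal A(\mathbf v)$ be the set of outputs on which $H_0$ is accepted given $\mathbf v$. Draw $(\mathbf V,\mathbf X)$ as under $H_1$, and let $\mathbf X'$ be an independent copy of $\mathbf X$. Then

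$$\beta_n=\mathbb E\,\Gamma_{\mathbf X}(\mathcal A(\mathbf V)),\qquad\alpha_n=\mathbb E\,\Gamma_{\mathbf X'}(\mathcal A(\mathbf V)^c).$$

Call $\mathbf x$ good if some $\mathbf v$ satisfies both $\Gamma_{\mathbf x}(\mathcal A(\mathbf v))\le3\beta_n$ and $\mathbb E\,\Gamma_{\mathbf X'}(\mathcal A(\mathbf v)^c)\le3\alpha_n$. By Markov's inequality, $\mathbf X$ is good with probability at least $1/3$.

Condition $\mathbf X$ on being good and then on its most likely composition. The conditioning event has probability at least $1/(3(n+1))$. We obtain a constant-composition PMF $M$, and a set $\mathcal A_{\mathbf x}$ for each $\mathbf x$ in its support, such that

$$\Gamma_{\mathbf x}(\mathcal A_{\mathbf x})\ \dot\le\ e^{-nE},\qquad\sum_{\mathbf x'}M(\mathbf x')\Gamma_{\mathbf x'}(\mathcal A_{\mathbf x}^c)\ \dot\le\ e^{-nK}.\tag{18}$$

Equal compositions imply $C_\mu(\Gamma_{\mathbf x'},\Gamma_{\mathbf x})=d_H(\mathbf x,\mathbf x')c(\mu)$.

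*Step 2: close neighbours are rare.* For every $\mathbf x$ in the support,

$$\sum_{\mathbf x'}M(\mathbf x')e^{-a(\nu)d_H(\mathbf x,\mathbf x')}\ \dot\le\ e^{-nK}.\tag{19}$$

The terms with $a(\nu)d_H\ge nK$ contribute at most $e^{-nK}$. For the others, (C3) gives $b(\nu)d_H\le nE_\lambda$. Since $E>E_\lambda$, the first part of (18) excludes the second alternative of Lemma 2. Thus $\Gamma_{\mathbf x'}(\mathcal A_{\mathbf x}^c)\ge e^{-a(\nu)d_H-O(\sqrt n)}$. The second part of (18) now gives (19).

*Step 3: a heavy Hamming sphere.* Draw two independent words from $M$, and put $\xi=1-2d_H/n$. If $\chi_i\in\{\pm1\}$ represent the letters of one word, then for every integer $m\ge1$,

$$\mathbb E\,\xi^m=n^{-m}\sum_{i_1,\dots,i_m}(\mathbb E\,\chi_{i_1}\cdots\chi_{i_m})^2\ge\mathbb E_{\rm unif}\,\xi^m\ge0.$$

Here $\mathbb E_{\rm unif}$ refers to independent uniform words. The inequality keeps only the tuples in which every index occurs an even number of times.

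Put $\xi_\lambda=1-2d_\lambda=\tanh(c(\lambda)/2)$ and $\gamma=\xi_\lambda c(\lambda)/2$. Let $m$ be the least odd integer above $n\gamma$. Since $\mathbb E\,\xi^m\ge0$ and $|\xi|\le1$,

$$\mathbb E([\xi]^+)^m\ge\tfrac12\mathbb E|\xi|^m\ge\tfrac12\mathbb E\,\xi^{m+1}\ge\tfrac12\mathbb E_{\rm unif}\,\xi^{m+1}\ge e^{-n\phi_\lambda-o(n)}\xi_\lambda^{n\gamma}.$$

There are at most $n+1$ distances. Hence some $\mathbf x$ in the support is the centre of a sphere, of radius $nd_n<n/2$, whose $M$-mass is at least $e^{-n\Phi(d_n)-o(n)}$. Here

$$\Phi(d)=\phi_\lambda+\gamma\log\frac{1-2d}{\xi_\lambda}.$$

A mass cannot exceed one, so $d_n$ stays away from $1/2$. Pass to a subsequence with $d_n\to d^*<1/2$, and put $\phi=\Phi(d^*)$.

*Step 4: change of measure.* We show that

$$0\le\mu\le\hat\lambda,\quad\phi+d^*a(\mu)<K\quad\Longrightarrow\quad E\le d^*c'(\mu).\tag{20}$$

Let $M'$ be $M$ conditioned on the sphere, so that $M'\,\dot\le\,e^{n\phi}M$. Put $T_{\mathbf x'}\propto\Gamma_{\mathbf x'}^{\bar\mu}\Gamma_{\mathbf x}^\mu$ and $T=\sum_{\mathbf x'}M'(\mathbf x')T_{\mathbf x'}$. Draw $\mathbf X'\sim M'$ and $\mathbf Y\sim T_{\mathbf X'}$. By Chebyshev's inequality, with probability tending to one,

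$$T_{\mathbf X'}(\mathbf Y)\ \dot\le\ e^{nd^*a(\mu)}\Gamma_{\mathbf X'}(\mathbf Y),\qquad T_{\mathbf X'}(\mathbf Y)\ \dot\le\ e^{nd^*b(\mu)}\Gamma_{\mathbf x}(\mathbf Y).\tag{21}$$

The first inequality, (18) and the premise of (20) imply $T(\mathcal A_{\mathbf x})\to1$.

Define

$$T^-=\sum_{\mathbf x''}M'(\mathbf x'')T_{\mathbf x''}(\mathbf Y)\,\mathbf 1\{T_{\mathbf x''}(\mathbf Y)\le T_{\mathbf X'}(\mathbf Y)\}.$$

Given $\mathbf Y$, the ratio $T^-/T(\mathbf Y)$ is the posterior distribution function of $T_{\mathbf X'}(\mathbf Y)$, evaluated at that variable. It is therefore below $1/n$ with probability at most $1/n$.

Also, $\sum_{\mathbf y}\sqrt{T_{\mathbf x'}(\mathbf y)T_{\mathbf x''}(\mathbf y)}\le e^{-B(\mu)d_H(\mathbf x',\mathbf x'')}$. To see this, note that wherever the two words differ, one of them agrees with $\mathbf x$. That position contributes the factor $\exp\{c_{x_i}(\mu)/2-c_{x_i}((1+\mu)/2)\}$.

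Since $B(\mu)\ge B(\hat\lambda)\ge a(\nu)$, (19) gives

$$\mathbb E\frac{T^-}{T_{\mathbf X'}(\mathbf Y)}\le\sum_{\mathbf x',\mathbf x''}M'(\mathbf x')M'(\mathbf x'')e^{-B(\mu)d_H(\mathbf x',\mathbf x'')}\ \dot\le\ e^{-n(K-\phi)}.$$

By Markov's inequality, $T(\mathbf Y)\,\dot\le\,e^{-n(K-\phi)}T_{\mathbf X'}(\mathbf Y)$ with probability tending to one. Combine this with (21). On a subset of $\mathcal A_{\mathbf x}$ whose $T$-probability tends to one, we get

$$T(\mathbf y)\ \dot\le\ e^{n(d^*b(\mu)+\phi-K)}\Gamma_{\mathbf x}(\mathbf y).$$

Summing over this subset and using (18) gives $E\le d^*b(\mu)+\phi-K\le d^*c'(\mu)$. This proves (20).

*Step 5: choice of $\mu$.* For $0\le d<1/2$, let $\mu(d)$ maximize $d\,c(\mu)-\mu E_\lambda$ over $[0,1/2]$. If $d\,c'(0)\le E_\lambda$, then $\mu(d)=0$. Otherwise $d\,c'(\mu(d))=E_\lambda$ and $\mu(d)<\hat\lambda$. The maximum equals $d\,a(\mu(d))$, and its derivative in $d$ is $c(\mu(d))$.

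Put $F(d)=\Phi(d)+d\,a(\mu(d))$ and $h(d)=(1-2d)c(\mu(d))$. By (16), $\mu(d_\lambda)=\lambda$ and $F(d_\lambda)=K$. Moreover,

$$F'(d)=\frac{h(d)-h(d_\lambda)}{1-2d}.$$

Because $\xi_\lambda/d_\lambda=e^{c(\lambda)}-1$, condition (C2) says exactly that $F(0)=\Phi(0)<K$.

The function $h$ vanishes while $\mu(d)=0$. Beyond that range it equals $(1-2E_\lambda/c'(\mu))c(\mu)$, with $\mu=\mu(d)\in(0,\hat\lambda)$ increasing in $d$. By (C1), this expression is strictly log-concave in $\mu$, and it tends to zero at both ends.

Hence $\{d:h(d)\ge h(d_\lambda)\}$ is an interval with $d_\lambda$ as an endpoint. The function $F$ increases on this interval and decreases outside it. Since $F(0)<F(d_\lambda)$, the point $d_\lambda$ is the right endpoint. Therefore $F\le K$ on $[0,1/2)$.

If $\mu(d^*)=0$, then $\phi\le\Phi(0)<K$, and (20) gives $E\le d^*c'(0)\le E_\lambda$. Otherwise, $F(d^*)\le K$ makes (20) applicable to every $\mu<\mu(d^*)$. Letting $\mu$ increase to $\mu(d^*)$ again gives $E\le E_\lambda$. Both cases contradict $E>E_\lambda$. ∎

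### D. Proof of Corollary 1

Theorem 3(i) applies with $G=U$, since $K_\lambda<\log2$. With $\ell=\log(\bar p/p)$, we have $c'(\mu)=\ell\tanh((1-2\mu)\ell/2)$. This is positive and concave on $[0,1/2)$, so (C1) holds.

With $c=c(\lambda)$, condition (C2) can be written as

$$\frac{1-e^{-c}}c\cdot\frac{\operatorname{artanh}e^{-c}}{e^{-c}}<\frac{a(\lambda)/\lambda^2}{(c/\lambda)^2}.$$

Both factors on the left decrease with $\lambda$. The right side increases, because $c/\lambda$ decreases and $a(\lambda)/\lambda^2=\int_0^1t|c''(\lambda t)|\,dt$ increases. Thus (C2) persists as $\lambda$ increases.

Since $\psi$ is concave, $K_\lambda/E_\lambda$ and $\hat\lambda$ increase with $\lambda$. Thus (C3), for fixed $\nu$, persists as $\lambda$ decreases. It remains to check the endpoints, which we do with $\nu=1/3$.

| $p$ | (C2) | $a(\nu)\le B(\hat\lambda)$ at $\lambda=0.3$ | $K_\lambda/E_\lambda\le a(\nu)/b(\nu)$ at $\lambda=0.3$ |
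|---|---|---|---|
| 0.25 | $0.00954<0.00970$ at $\lambda=0.1$ | $0.0609<0.0678$ | $0.221<0.234$ |
| 0.35 | $3.20\cdot10^{-7}<3.49\cdot10^{-7}$ at $\lambda=0.001$ | $0.0206<0.0228$ | $0.223<0.245$ |

The corresponding ranges of $K_\lambda$ are approximately $[0.00268,0.02465]$ and $[9.15\cdot10^{-8},0.00835]$. They contain the stated intervals. Finally, concavity of $\psi$ gives $E_\lambda=\max_\mu(\psi(\mu)-K_\lambda)/\mu$. ∎

### E. Proof of Proposition 2

Put $v=\vartheta^2/(2(1-\vartheta^2))$. By [1, Section III-C],

$$\kappa_{\rm s}^\star\le E_{\rm ex}(0)=-\tfrac14\log(1-\vartheta^2)\le v.$$

An uncoded kernel is a mixture of constant maps and bijections, and revealing the map to the decision maker can only help. So $X=U$ is optimal among uncoded kernels, and $\kappa_{\rm u}^\star\le-\frac12\log(1-\vartheta^2)\le v$.

For $\kappa_{\rm h}^\star$ we bound the term $D_2'+g'$ of Appendix A. We take the true null law as the single member of $\hat{\mathcal L}_{\rm h}$, so the argument covers the printed formula. Under this law, feasible parameters satisfy

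$$0<g'\le i_0:=I(W;Y|S)-I(U;W|S)\le i_1:=I(W;Y|S,U).$$

Keep the law of $(S,U,W)$, put $V=1-U$, and generate $Y$ by a new kernel. The result is admissible for $D_2'$ if the law of $Y$ given $(S,U)$ is the original $P_{Y|S}$ and the new value of $I(W;Y|S,U)$ is at most $i_0$. Its cost is the conditional divergence between the new and original kernels.

Represent $X,Y$ by $\pm1$. Put $m=\mathbb E[X|S,U,W]$ and $\sigma=\mathbb E[X|S]$, and write $\mathbb E[X|S,U]=\sigma\pm\xi$. Here $0\le\xi\le1-|\sigma|$. By Taylor's theorem, input means $\tilde m,m$ give output laws at divergence at most $v(\tilde m-m)^2$. In particular, $i_1\le v\,\mathbb E[1-\sigma^2-\xi^2]$.

We use two kernels, each of which gives the required law of $Y$ given $(S,U)$.

The first draws $Y$ from $P_{Y|S}$. It has information zero and cost $D^{(0)}\le v$.

The second modifies the original output. For the value of $U$ with mean $\sigma\mp\xi$, it replaces $Y$ by a fresh output for input $\pm1$, with probability $\xi/(1\mp\sigma+\xi)$. It does nothing if $\xi=0$. Its information is at most $i_1$, by data processing. Using $(1\mp m)^2\le2(1\mp m)$ and $(1+\xi)^2-\sigma^2\ge4\xi$, its cost satisfies

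$$D^{(1)}\le v\,\mathbb E\Big[\frac{\xi^2}{1-\sigma+\xi}+\frac{\xi^2}{1+\sigma+\xi}\Big]\le v\,\mathbb E\Big[\frac{2\xi^2}{1+\xi}+\sigma^2\Big].$$

Consequently,

$$D^{(1)}+i_1\le v\Big(1+\max_{0\le\xi\le1}\frac{\xi^2(1-\xi)}{1+\xi}\Big)\le1.1v.$$

Mix the two kernels with weight $t=i_0/i_1$ on the second. By convexity the mixture is admissible, and

$$D_2'+g'\le(1-t)D^{(0)}+t\,(D^{(1)}+i_1)\le1.1v.\qquad∎$$

## V. Conclusion

Layered hybrid coding with a pairwise decision rule gives one inner bound that contains the amended separate and joint bounds of [1], and that can be strictly larger than both. Under the assumptions of Theorem 2 it gives the entire trade-off. Under those of Theorem 3 it gives exact points for TAD.

We have not shown that the bound is tight in general, and we give no cardinality bounds for its auxiliary variables. The rest of the curve in Example 1, and the instances with $q>0$ in [1], are not determined here.

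## Appendix A. Proof that Theorem 1 Recovers the Bounds of [1]

In both coded strategies below, $\mathcal M_0$ consists of modes defined for ordinary $\tau$. The set $\mathcal M_1$ also contains an *alarm mode* for every $\tau$, with constant layers and zero rates. All these sets are compact. We consider only confusions with $\Delta_0<\kappa_\alpha$.

**The uncoded bound.** This is the maximum over $(P_S,P_{X|US})$ of

$$\min\{D(T_{Z|S}\|Q_{Z|S}|P_S):D(T_{Z|S}\|P_{Z|S}|P_S)\le\kappa_\alpha\}.$$

Use constant $W$, zero rate and $\varphi=P_{X|US}$ in every mode. The bound follows from (4) by data processing.

**The hybrid bound.** Its parameters are $P_S$, a continuous map $\omega'$, and kernels $\varphi=P_{X|USW}$ and $P_{X'|US}$. The set $\hat{\mathcal L}_{\rm h}$ consists of the PMFs $\hat P_{SUWZ}$ with

$$\hat P_S=P_S,\qquad\hat P_{W|SU}=\omega'(\hat P_U),\qquad D(\hat P\|P_SP_{UV}\hat P_{W|SU}\Gamma^\varphi)\le\kappa_\alpha.$$

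Over this set let $\zeta'=\max I(U;W|S)$ and $\rho'=\min I(W;Z|S)$. The parameters must satisfy $g':=\rho'-\zeta'\ge\kappa_\alpha$. The bound is the maximum of $\min\{D_1',D_2'+g',D_3'+g'\}$.

The terms $D_1',D_2'$ minimize $D(\tilde P\|P_SQ_{UV}\tilde P_{W|SU}\Gamma^\varphi)$ subject to $\tilde P_{SUW}=\hat P_{SUW}$ for some $\hat P\in\hat{\mathcal L}_{\rm h}$, and:

- for $D_1'$: $\tilde P_{SWZ}=\hat P_{SWZ}$;
- for $D_2'$: $\tilde P_{SZ}=\check P_{SZ}$ and $I_{\tilde P}(W;Z|S)\le I_{\check P}(W;Z|S)$ for some $\check P\in\hat{\mathcal L}_{\rm h}$. The printed version has $\check P=\hat P$.

The term $D_3'$ minimizes, over $\hat{\mathcal L}_{\rm h}$, the divergence of $\hat P_{SZ}$ from the law of $(S,Z)$ under $H_1$ with input kernel $P_{X'|US}$.

Take $L=1$. For ordinary $\tau$, use $\omega'$, $\varphi$ and $r_1=\zeta'$. Alarm modes use $P_{X'|US}$. In a confusion, $\Pi_{SUWZ}\in\hat{\mathcal L}_{\rm h}$. Depth one therefore gives $\Delta_1\ge D_1'$.

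At depth zero, $\Delta_1\ge\delta_1+g'$. If $\mathsf m'$ is an alarm mode, then $\delta_1\ge D_3'$. Otherwise, $\Delta_0<g'$ forces $I(W';Z|S)<\rho'\le I(W;Z|S)$, so $\delta_1\ge D_2'$.

**The separation-based bound.** Its parameters are $P_{SX}$ with $\mathcal S\subseteq\mathcal X$, a continuous map $\omega$, a rate $R$, and a threshold $\theta$. The set $\hat{\mathcal L}$ consists of the PMFs $\hat P_{UVW}$ with $\hat P_{W|U}=\omega(\hat P_U)$ and $D(\hat P\|P_{UV}\hat P_{W|U})\le\kappa_\alpha$. Over this set let $\zeta=\max I(U;W)$ and $\rho=\min I(V;W)$. Put $g=\rho-[\zeta-R]^+$.

The terms $D_1,D_2,D_3$ minimize $D(\tilde P\|Q_{UV}\tilde P_{W|U})$ subject to $\tilde P_{UW}=\hat P_{UW}$ for some $\hat P\in\hat{\mathcal L}$, and:

- for $D_1$: $\tilde P_{VW}=\hat P_{VW}$;
- for $D_2$: $\tilde P_V=\hat P_V$ and $I_{\tilde P}(V;W)\le I_{\hat P}(V;W)$;
- for $D_3$: $\tilde P_V=\check P_V$ for some $\check P\in\hat{\mathcal L}$. The printed version has $\check P=\hat P$.

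Let $D_4=\min_{\hat{\mathcal L}}D(\hat P_V\|Q_V)$. With $X,\tilde X$ conditionally i.i.d. given $S$, put

$$
\begin{aligned}
E_{\rm ex}&=\sup_{\varrho\ge1}\big\{-\varrho R-\varrho\log\mathbb E\,e^{-C_{1/2}(\Gamma_X,\Gamma_{\tilde X})/\varrho}\big\},\\
E_{\rm sp}&=\sup_\lambda\Big\{\lambda\theta+\sum_sP_S(s)C_\lambda(P_{Y|S=s},\Gamma_s)\Big\}.
\end{aligned}
$$

The range of $\theta$ allowed in [1] makes the last supremum attained in $(0,1)$. The constraints there include $\min\{E_{\rm ex},E_{\rm sp}\}\ge\kappa_\alpha$, and $g\ge\kappa_\alpha$ if $R<\zeta$. The bound is the maximum of

$$\min\{D_1,\ D_2+g,\ D_3+g+E_{\rm ex},\ D_4+g+E_{\rm sp}-\theta\},$$

with the second term omitted if $R\ge\zeta$.

Take $L=2$, and let $W$ now denote the quantization variable. For ordinary $\tau$, draw $W$ from $U$ by $\omega(\pi_U)$ and, independently, $X$ from $S$ by $P_{X|S}$. The channel input is $X$. Put $r=\zeta-I(W;S)$. This is at least $I(U;W|S)=I(U;W)-I(W;S)$. We use two kinds of modes.

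- If $r\le R$, let $W_1=(X,W)$, let $W_2$ be constant, and set $r_1=r_2=r$.
- If $r\ge R$ and $R<\zeta$, let $(W_1,W_2)=(X,W)$ and $(r_1,r_2)=(R,r)$.

Alarm modes send $S$.

By (2), each $\delta_i$ is at least the sum of its source part and its channel part. In particular $\Pi_{UVW}\in\hat{\mathcal L}$. In every non-alarm mode, $X$ and $W$ are independent given $S$, and

$$I(W;V|S)-r\ge I(W;V)-\zeta.\tag{22}$$

We need one more fact. If $(S,X)$ and $(S,X')$ both have law $P_{SX}$ and $I(X;X'|S)\le R$, then

$$\tfrac12(J_0+J_1)\ge I(X;X'|S)+\mathbb E\,C_{1/2}(\Gamma_X,\Gamma_{X'})\ge E_{\rm ex}+R.\tag{23}$$

The first step follows from (1) and (17). For the second, the variational formula for divergence gives, for each $\varrho\ge1$,

$$\varrho I(X;X'|S)+\mathbb E\,C_{1/2}(\Gamma_X,\Gamma_{X'})\ge-\varrho\log\mathbb E\,e^{-C_{1/2}(\Gamma_X,\Gamma_{\tilde X})/\varrho}.$$

Subtract $(\varrho-1)I(X;X'|S)$, which is at most $(\varrho-1)R$, and optimize over $\varrho$.

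There are four cases.

*Depth two, or depth one with a mode of the first kind.* Here $W=W'$, so $\Delta_1\ge D_1$.

*Depth one with a mode of the second kind.* By (22), $I(W';V)-\zeta+R\le\Delta_0<g$. Hence $I(W';V)<\rho\le I(W;V)$, so $\delta_1\ge D_2$. Applying (22) to $W$ gives $\Delta_1\ge D_2+g$.

*Depth zero without an alarm.* All first-layer rates are at most $R$, so (23) applies. The term $l=1$ in (4) gives $J_0-R\le\Delta_0<E_{\rm ex}$. Hence $J_1>E_{\rm ex}+R$. The term $l=2$ and (22) give

$$\Delta_1\ge D_3+J_1+\rho-\zeta\ge D_3+g+E_{\rm ex}.$$

*Depth zero with an alarm.* The term $l=2$ and (22) give

$$\Delta_1\ge D_4+D(\Pi_{Y|S}\|\Gamma_S|P_S)+I(X;Y|S)+\rho-\zeta.$$

The channel part of $\delta_0$ is below $\kappa_\alpha$. By data processing, $D(\Pi_{Y|S}\|P_{Y|S}|P_S)<E_{\rm sp}$. Applying (1) at the maximizing $\lambda$ then gives $D(\Pi_{Y|S}\|\Gamma_S|P_S)\ge E_{\rm sp}-\theta$.

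Also $I(X;Y|S)\ge R$. Otherwise, let $X'$ be a conditionally independent copy of $X$ given $(S,Y)$. It would have $I(X;X'|S)<R$ and $J_0=J_1<\kappa_\alpha+R$, contradicting (23). Thus $\Delta_1\ge D_4+g+E_{\rm sp}-\theta$. This proves Proposition 1. ∎

## Appendix B. Proof of Lemma 1

Draw each depth-$l$ label uniformly from the $\hat\pi_{W_l|SW^{l-1}}$-conditional type class of $\mathbf s$ and the labels above it. Labels are conditionally independent given their ancestors. Order the depth-one nodes of all trees. Delete a node if it violates (b) with any earlier node, whether or not that node was deleted. Then (b) holds.

**Property (c).** Consider the trees before deletion. A leaf splits at $k$ from at most $e^{n(r_l'-r_k'+L\eta)+o(n)}$ depth-$l$ nodes of a given tree. Given the labels of the leaf, each such node has the prescribed type with probability $\dot\le\,e^{-nI(W'^l;W|S,W^k)}$. So the expected counts satisfy (c).

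There are polynomially many counts. By Markov's inequality, with a polynomial loss, all of them satisfy (c) with probability at least $1/2$. Deletion only reduces the counts.

**Property (a).** Let $\mathcal G$ be the following event. For every $\mathbf u$, every tree and every type of $(S,U,W_1')$, at most

$$\exp\{n([r_1'-I(U;W_1'|S)]^++2\eta)\}\tag{24}$$

depth-one labels of that tree have this type with $(\mathbf s,\mathbf u)$. Each count is binomial. The threshold (24) is at least $e^{2n\eta}$ and exceeds the mean by a factor of at least $e^{n\eta-o(n)}$. By the Chernoff and union bounds, $\mathcal G$ fails with doubly exponentially small probability.

Fix $\mathbf u$ and a depth-one node of its tree. Suppose that the earlier nodes obey (24), and condition on the present node matching $\mathbf u$. Then $I(U;W_1|S)\le r_1+o(1)$. A violation of (b) with an earlier label therefore requires

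$$
\begin{aligned}
I(W_1;W_1'|S,U)&\ge I(W_1;W_1'|S)-\min\{I(U;W_1|S),I(U;W_1'|S)\}\\
&\ge[r_1'-I(U;W_1'|S)]^++3\eta-o(1).
\end{aligned}
$$

For a given earlier label, a joint type occurs with probability $\dot\le\,e^{-nI(W_1;W_1'|S,U)}$. Summing by means of (24), the node is deleted with conditional probability $\dot\le\,e^{-n\eta}$. This is at most $1/2$ for large $n$.

Let $p_l=e^{-nI(U;W_l|S,W^{l-1})+o(n)}$ be the probability that a depth-$l$ child of a matching node matches $\mathbf u$, where the root counts as matching. The rate constraints give

$$N_lp_1\cdots p_l\ge e^{nl\eta-o(n)}.\tag{25}$$

Reveal the depth-one nodes in order. Count a node of the tree of $\mathbf u$ as a success if it matches and survives, or if the earlier nodes already violate (24). Each success has conditional probability at least $p_1/2$, so the number of successes dominates a binomial variable. Except with doubly exponentially small probability, $\mathcal G$ holds and at least $N_1p_1/4$ matching nodes survive.

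At each later depth, the number of matching descendants is conditionally binomial. By (25) and induction, it is at least half its conditional mean, again except with doubly exponentially small probability. Hence at least $2^{-L-1}N_Lp_1\cdots p_L$ surviving leaves match $\mathbf u$.

A union bound over $\mathbf u$ gives (a) with probability tending to one. Therefore (a), (b) and (c) hold simultaneously for some choice of labels. ∎
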